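# Change point detection with short segments in high-dimensional generalized linear models: the probit exception

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for sparse high-dimensional regression ask for about $s\log(p)/\kappa^2$ observations on each side of a change of size $\kappa$. We show that, for a binary response, the necessity of this condition depends on the link. Consider $n\le p$ independent observations with a smooth concave log-likelihood, well-conditioned Gaussian covariates, and $s$-sparse coefficients whose norms are bounded away from zero and infinity. For every such link other than the probit, a change between segments of lengths $m\le M$ can be isolated once $\kappa^2$ exceeds a constant multiple of
$$\min\Big\{\frac{s\log p}{m},\ \frac{s\log p}{M}+\sqrt{\frac{\log(en/m)}{m}}\Big\}.$$
For the probit link only the first term is attainable. The localization error is of order $\kappa^{-2}$ in the classical regime and $\kappa^{-4}$ in the new one. We prove matching lower bounds for $2\le s\le p^{1/3}$, large $p$, and $\kappa$ below a constant. One procedure attains these rates for any number of change points, at the cost of $O(\log n)$ full-sample Lasso fits. The upper bounds also hold for non-binary responses under well-conditioned sub-Gaussian designs. With a computationally inefficient step, they hold for the logit and complementary log-log links under any such design that is centred, log-concave and satisfies a Poincaré inequality.

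## 1. INTRODUCTION

Large regression datasets are often collected over long periods, during which the effect of the covariates may change. The resulting regimes can have very different durations. A stable period may be interrupted by a brief episode, or a new regime may begin just before the record ends. A basic question is how short a regime can be before its boundaries become impossible to find.

We study this question for the generalized linear models (GLMs) considered by Wang et al. (2023). The observations $\{X_i,Y_i\}_{i=1}^n$ are independent, the covariates $X_i\in\mathbb R^p$ are identically distributed, and
$$Y_i\mid X_i\ \sim\ f_{X_i^\top\beta^{(i)}},\qquad f_z(y)=\exp\{\theta(z)y-\psi(\theta(z))\},\tag{1}$$
where $f_z$ is a known density with respect to a probability measure $\nu$. For unknown integers $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=n$,
$$\beta^{(i)}=\beta(j)\quad\text{if }\tau_{j-1}<i\le\tau_j,\qquad j=1,\dots,K+1.\tag{2}$$
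Each $\beta(j)$ has at most $s$ nonzero entries. The change at $\tau_j$ has size $\kappa_j=\|\beta(j+1)-\beta(j)\|_2>0$. We write $m_j\le M_j$ for the lengths of its two adjacent segments.

Most existing theory concerns the linear model. Lasso-based methods were analyzed by Kaul, Jandhyala & Fotopoulos (2019), Rinaldo et al. (2021), Li, Wang & Rinaldo (2023) and Xu et al. (2024). Covariance scanning was developed by Cho, Kley & Li (2025) and Cho & Li (2025, 2026). For general $s$-sparse changes, the best of these guarantees require
$$m_j\kappa_j^2\gtrsim s\log p,\tag{3}$$
up to logarithmic factors. Lower bounds of this form are known, but they are proved for a least favourable location (Cho & Li, 2025) or under restrictions such as $s^2\lesssim m_j$ (Rinaldo et al., 2021).

For GLMs, Wang et al. (2023) proposed dynamic programming and binary segmentation, with a stated error of order $\sqrt{n\log p}$ observations. Their costs are $O(n^2\,\mathrm{GLMLasso}(n))$ and $O(n\log(n)\,\mathrm{GLMLasso}(n))$, where $\mathrm{GLMLasso}(n)$ is the cost of one fit. They also gave an $O(\log(n)\,\mathrm{GLMLasso}(n))$ search for a single change. Arpino & Venkataramanan (2026) derived exact asymptotics for a weighted estimator when $p$ and all segment lengths are proportional to $n$.

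Wang et al. (2023) treat logistic and probit regression as two instances of one framework. We find that their statistical limits are different. Under the assumptions of Section 3.1, our contributions are the following.

- **A new regime for binary responses.** With Gaussian covariates and any link other than the probit, (3) is needed only for the *longer* segment. The shorter one needs $m_j\kappa_j^4\gtrsim\log(en/m_j)$, which involves neither $s$ nor $p$. For the logit and complementary log-log links, this holds under unknown log-concave designs with a Poincaré inequality. For non-binary responses it holds under sub-Gaussian designs.

- **Matching lower bounds.** For $2\le s\le p^{1/3}$, $p\ge n$ large, and jumps below a constant, these conditions are optimal up to constants. So are the localization rates, which are $\kappa_j^{-2}$ under (3) and $\kappa_j^{-4}$ in the new regime. For the probit link, (3) is necessary however long the other segment is.

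- **An adaptive procedure.** It does not use $s$, $K$, the jump sizes or the segment lengths. Except in the log-concave case, it handles all change points at the cost that Wang et al. (2023) obtain for one, plus $O(np\log n)$ arithmetic operations.

The mechanism also explains the relation to earlier work. If a segment is too short to reveal the direction of the jump, the jump acts like an unobserved Gaussian random effect. In a linear model this inflates the residual variance, which is the source of the $n^{-1/4}$ testing rate of Ingster, Tsybakov & Verzelen (2010); see also Carpentier & Verzelen (2021). Other non-binary families become overdispersed in the same way (Shaked, 1980). We include them to complete the picture.

The binary case is our main concern, because a Bernoulli variable cannot be overdispersed. The only trace of the jump is that the response curve $F(z)$ becomes $\mathbb EF(az+\kappa\xi)$, with $\xi$ standard normal, and the slope $a$ is free to compensate. That random effects distort nonlinear links is classical (Gail, Wieand & Piantadosi, 1984). The probit shape survives Gaussian effects (Zeger, Liang & Albert, 1988), and the logistic shape survives effects with a "bridge" distribution (Wang & Louis, 2003). We prove that the distortion is of order at least $\kappa^2$, uniformly over dimensions, designs and jump directions, and that it determines the minimax rates.

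Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Notation

Let $n\ge3$ and $\ell=\log(p\vee n)$. For a level $\alpha\in[1/n,1]$, put $L_\alpha(h)=\log\{en/(\alpha h)\}$. We write $\|\cdot\|$ for the Euclidean norm. The symbols $\mathbb E_\beta$ and $\mathbb E_z$ denote expectation for one observation with coefficient $\beta$ and with linear predictor $z$, respectively. Fix $y_0$ with $0<\nu(y_0,\infty)<1$, and let $F(z)=\mathbb P_z(Y>y_0)$. For a binary response we take $y_0=0$, so that $F$ is the inverse link. The link is *probit* if $F(z)=\Phi(z/\sigma)$ for some $\sigma>0$.

Intervals are sets of consecutive integers. An interval *contains* the change point $\tau$ if it includes both $\tau$ and $\tau+1$. It *isolates* $\tau$ if it contains $\tau$ and no other change point. A *block* is an interval $(kh,(k+1)h]$ with $k$ an integer and $h\in\{2,4,8,\dots\}$. The left and right neighbours of a block $I$, of the same length, are $I^-$ and $I^+$. We write $\bar g(I)$ for the average of $g(X_i,Y_i)$ over the even $i\in I$.

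Positive constants $c,C,\dots$, including all tuning constants, depend only on the family (1) and on the constants $K_X,r_*,R$ of Section 3.1.

### 2.2. Estimation and Algorithms

Odd-indexed observations are used for fitting, and even-indexed observations for testing.

#### 2.2.1. Lasso fits on blocks

Let $\rho(z,y)=\int_0^zF(t)\,dt-z\mathbf 1\{y>y_0\}$. This loss is convex and 1-Lipschitz in $z$. For the logit link it is the usual logistic loss, up to a constant. For every block $I\subset(0,n]$, compute
$$\hat\beta_I\in\arg\min_{\|b\|\le R}\Big\{\frac2{|I|}\sum_{i\in I,\ i\text{ odd}}\rho(X_i^\top b,Y_i)+C_\lambda\sqrt{\ell/|I|}\,\|b\|_1\Big\}.\tag{4}$$

#### 2.2.2. Test functions

Two fits $v,v'$ define the *contrast function*
$$g_{v,v'}(x,y)=\mathbf 1\{y>y_0\}\tanh\big(x^\top(v'-v)/\|v'-v\|\big),$$
which is set to zero if $v=v'$. It is useful when both fits are accurate.

When only one fit $v$ is accurate, we use a *dictionary* $\mathcal D(v)$ of at most $N$ functions with values in $[-1,1]$, where $N$ is a constant. Fix a small constant $\varepsilon\le r_*/(4R)$. Call $(v,\beta,\beta')$ *compatible* if
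$$\|v\|\le R,\qquad \|\beta\|,\|\beta'\|\in[r_*,R],\qquad \|v-\beta\|\le\varepsilon\|\beta'-\beta\|.$$
This implies $\|v\|\ge r_*/2$. The aim is that, for all compatible triples,
$$\max_{g\in\mathcal D(v)}|\mathbb E_{\beta'}g-\mathbb E_\beta g|\ge c_0\|\beta'-\beta\|^2.\tag{5}$$
Thus a bounded number of functions must respond to jumps in all directions. There is one construction for each case of Assumption D below.

*Binary response, Gaussian design.* Take the functions $y\mathbf 1\{x^\top v\le z\}$ with $z\in2^{-k_0}\mathbb Z\cap[-k_0,k_0]$, for a large constant $k_0$.

*Binary response, log-concave design.* Let $\hat P$ be the empirical law of the even-indexed covariates, and let $F_b(x)=F(x^\top b)$. Take $y\varphi_1(x),\dots,y\varphi_N(x)$, where the $\varphi_k$ map the support of $\hat P$ to $[-1,1]$ and satisfy
$$\max_k|\hat P\{\varphi_k(F_{\beta'}-F_\beta)\}|\ge c_0\|\beta'-\beta\|^2-C_0\sqrt{\ell/n}\,\big(\|\beta-v\|_1+\|\beta'-v\|_1+n^{-1}\big)\tag{6}$$
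for all compatible triples. The solutions form a compact set. We order the support points lexicographically and take the lexicographically smallest solution, or zero if there is none. The choice then depends only on $v$ and $\hat P$.

*Non-binary response.* Fix a compact interval $\mathcal K$ with three support points of $\nu$ in its interior. Let $q_z$ be the monic quadratic orthogonal to $1$ and $y$ in $L^2(\mathbf 1_{\mathcal K}f_z\,d\nu)$. Its roots are distinct and lie in $\mathcal K$. For a large constant $B$, take the single function
$$|\mathcal K|^{-2}\,\mathbf 1\{|x^\top v|\le B,\ y\in\mathcal K\}\,q_{x^\top v}(y).\tag{7}$$

If none of these cases applies, as for the probit link, $\mathcal D(v)$ is empty. For blocks $I,I'$, define
$$\mathcal G(I,I')=\mathcal D(\hat\beta_I)\cup\mathcal D(\hat\beta_{I'})\cup\{g_{\hat\beta_I,\hat\beta_{I'}}\},$$
omitting functions that need a fit on a block not contained in $(0,n]$.

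#### 2.2.3. Detection and localization

Put $\zeta_h=C_\zeta\sqrt{L_\alpha(h)/h}$.

**Algorithm 1.** Detection of multiple change points.

- **Step 1.** Compute the fits (4).
- **Step 2.** For each block $J$ with $J^-,J^+\subset(0,n]$, flag the window $J^-\cup J\cup J^+$ if $|\bar g(J^+)-\bar g(J^-)|>\zeta_{|J|}$ for some $g\in\mathcal G(I^-,I^+)$ and some block $I\supset J$ with $|I|\le n$.
- **Step 3.** Visit the flagged windows in order of increasing length. Keep each one that is disjoint from those already kept.
- **Output.** The kept windows $W_1,\dots,W_{\hat K}$, from left to right.

In Step 2, a short window is tested with fits from every larger scale. The bottom-up selection follows Pilliat, Carpentier & Verzelen (2023); see also Fryzlewicz (2024). Reusing a small collection of fits was proposed by Qian, Wang & Zou (2023).

**Algorithm 2.** Localization.

- **Step 1.** Let $B_j$ be a longest block in the $j$th of the $\hat K+1$ gaps that the windows leave in $(0,n]$. If some gap contains no block, return arbitrary points of the windows.
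- **Step 2.** Choose $g$ among the functions in $\mathcal G(B_j,B_{j+1})$ and their negatives to maximize $\bar g(B_j)-\bar g(B_{j+1})$.
- **Output.** For each $j$, a maximizer $\hat\tau_j$ over $t\in W_j$ of
$$S_j(t)=\sum_{i\in W_j,\ i\le t,\ i\text{ even}}\Big\{g(X_i,Y_i)-\frac{\bar g(B_j)+\bar g(B_{j+1})}2\Big\}.$$

There are at most $n/h$ fits of length $h$. With the usual convention that $\mathrm{GLMLasso}(h)/h$ is nondecreasing, all fits together cost $O(\log(n)\,\mathrm{GLMLasso}(n))$. Each function in $\mathcal G(I^-,I^+)$ is evaluated only on $I^-\cup I\cup I^+$, so the remaining work is $O(np\log n)$. This count excludes solving (6), for which we claim no efficient method.

## 3. THEORETICAL PROPERTIES

### 3.1. Basic Assumptions

**Assumption A** (model). The measure $\nu$ is not a point mass. The function $\theta$ is twice continuously differentiable, has $\theta'>0$, and takes values in the interior of the natural parameter space. For $y$ in the support of $\nu$, the map $z\mapsto\log f_z(y)$ is concave, and its first two derivatives are at most $Ce^{C|z|}(1+|y|)$ in absolute value. Moreover, $\mathbb E_zY^4\le Ce^{C|z|}$.

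**Assumption B** (design). For every unit vector $u$, we have $\mathbb E(X^\top u)^2\ge1/K_X$ and $\mathbb E\exp\{(X^\top u)^2/K_X\}\le2$.

**Assumption C** (parameter space). For all $j$, we have $\|\beta(j)\|_0\le s$ and $r_*\le\|\beta(j)\|\le R$, where $r_*>0$ and $R\ge1$.

**Assumption D** (link and design). One of the following holds.

- **(D1)** The response is binary, the link is not probit, and $X$ is centred Gaussian.
- **(D2)** The response is binary, the link is not probit, and $F$ extends to a bounded analytic function on a strip around the real axis. The design is centred and log-concave, and $\operatorname{Var}\phi(X)\le K_X\mathbb E\|\nabla\phi(X)\|^2$ for all smooth $\phi$. If the distribution $F$ is sub-Gaussian, all jumps, including $\|\beta'-\beta\|$ in compatible triples, are further restricted to be at most the constant $\kappa_0$ of Lemma 5.
- **(D3)** The support of $\nu$ has at least three points.

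Assumption A covers logit, probit, complementary log-log and Poisson regression, as well as the Gaussian linear model with known variance. The logit and complementary log-log links satisfy the conditions on $F$ in (D2) with no restriction on the jumps, since both have an exponential tail. The designs in (D2) include centred, well-conditioned strongly log-concave laws and the uniform law on $[-1,1]^p$. The law of $X$, including its covariance, is unknown in all cases.

### 3.2. Main Results

Let $C_*$ be a large constant. Call $\tau_j$ *two-sided* if
$$\kappa_j^2\ge C_*\,s\ell/m_j.\tag{8}$$
Call it *one-sided* if (8) fails, Assumption D holds, and
$$\kappa_j^2\ge C_*\Big\{\frac{s\ell}{M_j}+\sqrt{\frac{L_\alpha(m_j)}{m_j}}\Big\}.\tag{9}$$
Set $d_j=\kappa_j$ in the first case and $d_j=\kappa_j^2$ in the second.

**Theorem 1.** *Suppose Assumptions A–C hold. The tuning constants and $C_*$ can be chosen so that:*

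1. *With probability at least $1-\alpha$, every window returned by Algorithm 1 contains a change point.*
2. *On an event $\mathcal E$ of probability at least $1-\alpha-C/n$, the conclusion of part 1 holds, and every two-sided or one-sided $\tau_j$ is isolated by a returned window of length at most $\min\{3m_j/8,\ C\log(n)/d_j^2\}$.*

The guarantee for $\tau_j$ needs no signal or spacing condition on the other change points. When all changes are detectable, the logarithm can be removed from the error.

**Theorem 2.** *In the setting of Theorem 1, suppose that every change point is two-sided or one-sided. Then $\hat K=K$ on $\mathcal E$, and for every $j$ and $x>0$,*
$$\mathbb P\big(\mathcal E\cap\{|\hat\tau_j-\tau_j|>x/d_j^2\}\big)\le Ce^{-cx}.$$

We now turn to lower bounds. Define
$$\varrho(m,M)=\min\Big\{\frac{s\log p}m,\ \frac{s\log p}M+\sqrt{\frac{\log(en/m)}m}\Big\}.$$
Let $\mathcal B$ be the set of sequences (2) that satisfy Assumption C with $r_*=1/2$ and $R=2$. Call a rule that reports intervals *$\alpha$-valid* if, under each sequence in $\mathcal B$, with probability at least $1-\alpha$ every reported interval contains a change point.

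**Theorem 3.** *Suppose Assumption A holds, $X\sim N(0,I_p)$, $2\le s\le p^{1/3}$ and $m\le M\le n/2$. For each $\eta>0$ there are $c_*,p_*>0$, depending only on $\eta$ and the family, such that the following hold for $p\ge p_*$ and $0<\kappa\le c_*$.*

1. *Let $\kappa^2\le c_*\varrho(m,M)$. For every $\alpha$-valid rule, some sequence in $\mathcal B$ has a change of size in $[\kappa,2\kappa]$, between a segment of length $m$ and one of length at least $M$, that the rule isolates with probability at most $\alpha+\eta$.*
2. *For the probit link, the same conclusion holds whenever $\kappa^2\le c_*s\log(p)/m$.*
3. *Part 2 also holds for the logit link if the first covariate is replaced by an independent random sign.*

**Theorem 4.** *Suppose Assumption A holds, $X\sim N(0,I_p)$, $2\le s\le p^{1/3}$ and $m\le n/4$. There are $c,c_*,p_*>0$ such that the following holds for $p\ge p_*$ and $0<\kappa\le c_*$. For every estimator $\hat\tau$, some sequence in $\mathcal B$ has a single change, with $\kappa_1\in[\kappa,2\kappa]$ and $m_1\in[m,2m]$, for which*
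$$\mathbb P\big(|\hat\tau-\tau_1|\ge c\min\{m,\kappa^{-2}\}\big)\ge1/3.$$
*If $\kappa^2\le c_*s\log(p)/m$, then $\kappa^{-2}$ can be replaced by $\kappa^{-4}$, and for the probit link by $\infty$.*

Take $p\ge n$ and a fixed $\alpha<1$. In the range of Theorems 3 and 4, the minimax orders are then as follows. Localization errors refer to changes above the detection boundary.

| Model and design | Boundary for $\kappa^2$ | Error if $m\kappa^2\gg s\log p$ | Error if $m\kappa^2\ll s\log p$ |
|---|---|---|---|
| Binary, not probit; Gaussian | $\varrho(m,M)$ | $\kappa^{-2}$ | $\kappa^{-4}$ |
| Logit or complementary log-log; (D2) | $\varrho(m,M)$ | $\kappa^{-2}$ | $\kappa^{-4}$ |
| Non-binary; sub-Gaussian | $\varrho(m,M)$ | $\kappa^{-2}$ | $\kappa^{-4}$ |
| Probit; Gaussian | $s\log(p)/m$ | $\kappa^{-2}$ | undetectable |

For example, let $s=2$, $\log p\asymp\sqrt n$ and $M\asymp n$, and let $\kappa$ be a small constant. The shortest detectable episode has length of order $\log n$ in logistic regression and of order $\sqrt n$ in probit regression. Part 3 of Theorem 3 shows that Assumption B alone would not give this result for the logit link.

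## 4. SUMMARY

Under Assumptions A–D, a change point can be found as soon as the coefficients are estimable on one side of it and the other side meets a dimension-free length condition. The price is a localization rate of $\kappa^{-4}$ in place of $\kappa^{-2}$. Among the families in Assumption A with Gaussian covariates, probit regression is the only one that lacks this regime.

The results concern orders of magnitude. For binary responses, the constants come from compactness arguments and are not explicit. We expect them to be large for the logit link, whose shape is close to the probit. We also leave open whether the rates under (D2) can be attained in polynomial time.

## REFERENCES

Arpino, G. & Venkataramanan, R. (2026). Inferring change points in regression via sample weighting. arXiv:2604.11746.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 239–252.

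Carpentier, A. & Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli*, 27, 727–750.

Cho, H., Kley, T., & Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. & Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Cho, H. & Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

Fryzlewicz, P. (2024). Narrowest significance pursuit: Inference for multiple change-points in linear models. *Journal of the American Statistical Association*, 119, 1633–1646.

Gail, M. H., Wieand, S., & Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71, 431–444.

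Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1061–1083.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Ingster, Y. I., Tsybakov, A. B., & Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 1476–1526.

Janková, J., Shah, R. D., Bühlmann, P., & Samworth, R. J. (2020). Goodness-of-fit testing in high dimensional generalized linear models. *Journal of the Royal Statistical Society: Series B*, 82, 773–795.

Kaul, A., Jandhyala, V. K., & Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. arXiv:1805.03719.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Li, W., Wang, D., & Rinaldo, A. (2023). Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions. arXiv:2301.10942.

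Pilliat, E., Carpentier, A., & Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics*, 17, 1240–1315.

Qian, C., Wang, G., & Zou, C. (2023). Reliever: Relieving the burden of costly model fits for changepoint detection. arXiv:2307.01150.

Rinaldo, A., Wang, D., Wen, Q., Willett, R., & Yu, Y. (2021). Localizing changes in high-dimensional regression models. arXiv:2010.10410.

Shaked, M. (1980). On mixtures from exponential families. *Journal of the Royal Statistical Society: Series B*, 42, 192–198.

van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36, 614–645.

Wang, X., Liu, B., Zhang, X., & Liu, Y. (2023). Efficient multiple change point detection for high-dimensional generalized linear models. *The Canadian Journal of Statistics*, 51, 596–629.

Wang, Z. & Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 90, 765–775.

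Xu, H., Wang, D., Zhao, Z., & Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *The Annals of Statistics*, 52, 999–1026.

Zeger, S. L., Liang, K.-Y., & Albert, P. S. (1988). Models for longitudinal data: A generalized estimating equation approach. *Biometrics*, 44, 1049–1060.

## APPENDIX

### Notation

Let $\Sigma=\mathbb EXX^\top$, and let $\xi,\xi'$ be independent standard normal variables. By Assumption A, the Fisher information $\mathcal I(z)=\mathbb E_z\{\partial_z\log f_z(Y)\}^2$ is at most $Ce^{C|z|}$. Also,
$$0<F'(z)=\theta'(z)\operatorname{Cov}_z(Y,\mathbf 1\{Y>y_0\})\le Ce^{C|z|}.$$
For a binary response, $|F''|$ obeys the same upper bound. In that case $\log F$ and $\log(1-F)$ are concave and strictly monotone. Hence $F$ is the distribution function of a variable $U$ with finite positive variance.

### Useful Lemmas

Lemmas 1–3 treat the fits and the contrast function. Lemmas 4–6 establish the key property (5), and Lemma 7 gives concentration. Assumptions A–C are in force in these seven lemmas. Lemmas 8 and 9 serve the lower bounds. In Lemmas 3–6 we write $\delta=\beta'-\beta$ and $\kappa=\|\delta\|$, and $\varepsilon$ is sufficiently small.

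**Lemma 1.** *Let $b_1,b_2,b_3$ have norm at most $R$.*

(a) *For a large constant $B$ and all $u$, $\ \mathbb E[(X^\top u)^2;\ \max_k|X^\top b_k|\le B]\ge\|u\|^2/(2K_X)$.*

(b) $c\|b_1-b_2\|^2\le\mathbb E(F_{b_1}-F_{b_2})^2\le C\|b_1-b_2\|^2$.

(c) *Let $\phi(t,x,y)$ be 1-Lipschitz in $t$ and vanish at $t=0$. Let $P_k$ be the empirical law of $k$ independent observations with law $P$. For each $T>0$, with probability at least $1-e^{-4\ell}$,*
$$S:=\sup_{\|u\|_1\le T}|(P_k-P)\phi(x^\top u,x,y)|\le CT\sqrt{\ell/k}.$$

*Proof.* In (a), the Cauchy–Schwarz inequality bounds the omitted part by $C\|u\|^2\,\mathbb P(\max_k|X^\top b_k|>B)^{1/2}$. Part (b) follows from the mean value theorem, using (a) for the lower bound and Assumption B for the upper bound.

For (c), apply symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12). With independent random signs $\sigma_i$ and any $t>0$,
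$$\mathbb Ee^{tkS}\le\mathbb E\exp\Big(4tT\Big\|\sum_i\sigma_iX_i\Big\|_\infty\Big)\le2p\,e^{Ct^2T^2k}.$$
Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let the block $I$ lie in a segment with coefficient $\beta$. For large $C_\lambda$, with probability at least $1-e^{-4\ell}$,*
$$\|\hat\beta_I-\beta\|^2\le Cs\ell/|I|,\qquad\|\hat\beta_I-\beta\|_1\le Cs\sqrt{\ell/|I|}.$$

*Proof.* We use the convexity argument of van de Geer (2008). The risk has zero gradient at $\beta$, and $\partial_z^2\rho=F'$. By Lemma 1(a), the excess risk at $\beta+u$ is therefore at least $c\|u\|^2$ when $\|\beta+u\|\le R$.

Let $\lambda=C_\lambda\sqrt{\ell/|I|}$ and $T=8\lambda s/c$. By Lemma 1(c), with the stated probability, the empirical and true excess risks differ by at most $\lambda T/4$ on $\{\|u\|_1\le T\}$. Take $u=t(\hat\beta_I-\beta)$ with the largest $t\le1$ such that $\|u\|_1\le T$. By convexity, the criterion in (4) is no larger at $\beta+u$ than at $\beta$. Hence
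$$c\|u\|^2+\lambda\|u\|_1\le2\lambda\sqrt s\,\|u\|+\lambda T/4\le c\|u\|^2/2+\lambda T/2.$$
Thus $\|u\|_1\le T/2$, which forces $t=1$. Both bounds follow. ∎

**Lemma 3.** *If $\|\beta\|,\|\beta'\|\le R$ and $\|v-\beta\|,\|v'-\beta'\|\le\varepsilon\kappa$, then $\mathbb E_{\beta'}g_{v,v'}-\mathbb E_\beta g_{v,v'}\ge c\kappa$.*

*Proof.* The variable $(F_{\beta'}-F_\beta)(X)\tanh(X^\top\delta/\kappa)$ is nonnegative. It is at least $c(X^\top\delta)^2/\kappa$ when $|X^\top\beta|$, $|X^\top\beta'|$ and $|X^\top\delta|/\kappa$ are at most $B$. By Lemma 1(a), its mean is at least $c\kappa$. The unit vector along $v'-v$ is within $4\varepsilon$ of $\delta/\kappa$. By Lemma 1(b), substituting it changes the mean by at most $C\varepsilon\kappa$. ∎

**Lemma 4.** *Under (D1), property (5) holds if $k_0$ is large enough.*

*Proof.* Put $Z=X^\top v$ and $\sigma^2=v^\top\Sigma v$. Then $\sigma$ lies in a fixed compact subset of $(0,\infty)$. For $\|b\|\le R$, write $X^\top b=aZ+\sqrt t\,\xi$ with $\xi$ independent of $Z$. We have
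$$(b-v)^\top\Sigma(b-v)=\sigma^2(a-1)^2+t,\tag{A1}$$
so $\omega=(a-1,t)$ lies in a fixed compact subset of the half-plane $t\ge0$. Under $b$, the mean of $y\mathbf 1\{x^\top v\le z\}$ is
$$H_z(\omega,\sigma)=\mathbb E\big[\mathbf 1\{\sigma\xi'\le z\}F(a\sigma\xi'+\sqrt t\,\xi)\big].$$
Its derivative in $t$ is obtained by replacing $F$ with $F''/2$. Thus $H$ and $\nabla_\omega H$ are jointly continuous in $(z,\omega,\sigma)$, up to $t=0$.

*Local separation.* Suppose that $w^\top\nabla_\omega H_z(0,\sigma)=0$ for all $z$, for some unit vector $w=(w_1,w_2)$. Differentiating in $z$ gives $w_1zF'(z)+w_2F''(z)/2=0$. Then $w_2\ne0$ and $F'(z)\propto\exp(-w_1z^2/w_2)$, so the link is probit, which is excluded.

By compactness in $(w,\sigma)$, there is a finite set of dyadic rationals $z$ over which $\max_z|w^\top\nabla_\omega H_z(0,\sigma)|\ge c$. By uniform continuity of the gradient, there is a constant $\eta>0$ such that
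$$\max_z|H_z(\omega',\sigma)-H_z(\omega,\sigma)|\ge c\|\omega'-\omega\|\quad\text{if }\|\omega\|,\|\omega'\|\le\eta.\tag{A2}$$

*Global separation.* Suppose that $H_z(\omega,\sigma)=H_z(0,\sigma)$ for all $z$. Then $\mathbb EF(az+\sqrt t\,\xi)=F(z)$ for all $z$. It follows that $a>0$ and that $(U+\sqrt t\,\xi)/a$ has the law of $U$. Comparing variances gives $(a^2-1)\operatorname{Var}U=t$.

If $t>0$, then $a>1$. By iteration, $U$ has the law of $a^{-k}U+\sqrt t\sum_{i=1}^ka^{-i}\xi_i$ for every $k$, with independent standard normal $\xi_i$. Letting $k\to\infty$ shows that $U$ is centred Gaussian, which is excluded. Hence $\omega=0$. By compactness, after enlarging the finite set of points $z$,
$$\max_z|H_z(\omega',\sigma)-H_z(0,\sigma)|\ge c\quad\text{if }\|\omega'\|\ge\eta.\tag{A3}$$

*Conclusion.* Choose $k_0$ so that the grid includes this finite set. Let $\omega,\omega'$ correspond to $\beta,\beta'$. By (A1), $\|\omega\|\le C\varepsilon$ and
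$$C\|\omega'-\omega\|\ge(1-\varepsilon)^2\kappa^2/K_X-K_X\varepsilon^2\kappa^2\ge c\kappa^2.$$
If $\|\omega'\|\le\eta$, use (A2). Otherwise (A3) gives a difference of at least $c-C\varepsilon\ge c/2$, which suffices because $\kappa\le2R$. ∎

**Lemma 5.** *There are constants $\kappa_0,N,c_0$ with the following property. Under (D2), for each $v$ there are $N$ functions $\varphi_k:\mathbb R^p\to[-1,1]$, depending on the law of $X$, such that*
$$\max_k|\mathbb E\{\varphi_k(F_{\beta'}-F_\beta)\}|\ge c_0\kappa^2$$
*for all compatible triples. Moreover, for large $C_0$, system (6) is solvable for every fit with probability at least $1-C/n$.*

*Proof.* We may assume $r_*/2\le\|v\|\le R$. Put $Z=X^\top v$. By Cauchy's estimates, each derivative of $F$ is bounded on $\mathbb R$.

Log-concave laws have convex support, and the class is closed under linear maps and weak limits (Borell, 1974). A convex subset of the graph of a function lies on a line. This gives the following fact.

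(★) *If $(Z_0,Z_1)$ is centred and log-concave, $\operatorname{Var}Z_0>0$, and $Z_1=\phi(Z_0)$ for a continuous $\phi$, then for some $a$ we have $Z_1=aZ_0$, and $\phi(z)=az$ on a nondegenerate interval.*

Below we take limits along sequences of designs of arbitrary dimensions. Assumption B makes the relevant projections tight and ensures that their first two moments converge.

*Step 1: a weight with no first-order response.* The weight is made orthogonal to the scores, as in the goodness-of-fit tests of Janková et al. (2020). Let $h=F''/F'$, and minimize
$$\gamma\mapsto\mathbb E\big[F'(Z)\log\cosh\{h(Z)-X^\top\gamma\}\big].$$
The value at zero is at most $\mathbb E|F''(Z)|\le C$. By Lemma 1(a), the value at $\gamma$ is at least $c\|\gamma\|-C$. So a minimizer exists and has $\|\gamma\|\le C$. Put $\varphi_0(x)=\tanh\{h(x^\top v)-x^\top\gamma\}$. The first-order condition is $\mathbb E\{F'(Z)\varphi_0X\}=0$. Therefore
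$$\Lambda:=\mathbb E\{F''(Z)\varphi_0\}=\mathbb E\big[F'(Z)\{h(Z)-X^\top\gamma\}\tanh\{h(Z)-X^\top\gamma\}\big].$$

We claim that $\Lambda\ge\Lambda_0$ for a positive constant $\Lambda_0$. Otherwise, take a sequence along which $\Lambda\to0$ and $(Z,X^\top\gamma)$ converges weakly to some $(Z_0,Z_1)$. The last integrand is continuous and nonnegative, so $Z_1=h(Z_0)$ almost surely. By (★), $F''(z)=azF'(z)$ on an interval, and by analyticity on all of $\mathbb R$. The link is then probit, a contradiction.

*Step 2: small jumps.* Let $\Gamma=\mathbb E\{F''(Z)\varphi_0(XX^\top-\Sigma)\}$. By the Poincaré inequality,
$$\|\Gamma\|_F^2=\operatorname{Cov}\big(F''(Z)\varphi_0,\ X^\top\Gamma X\big)\le C\big(\mathbb E\|\Gamma X\|^2\big)^{1/2}\le C\|\Gamma\|_F.$$
Hence $\|\Gamma\|_F\le C$. So $\Gamma$ has only a bounded number of eigenvalues larger than $\Lambda_0/(4K_X)$ in modulus. Let $w_1,w_2,\dots$ be corresponding orthonormal eigenvectors.

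Suppose first that $|w_k^\top\delta|\le\eta\kappa$ for all $k$, where $\eta$ is a small constant. Then $\delta^\top(\Lambda\Sigma+\Gamma)\delta\ge\Lambda_0\kappa^2/(2K_X)$. Expand $F_{\beta'}$ and $F_\beta$ about $v$. The linear terms vanish by Step 1, and
$$\mathbb E\{\varphi_0(F_{\beta'}-F_\beta)\}\ge\tfrac12\delta^\top(\Lambda\Sigma+\Gamma)\delta-C(\varepsilon\kappa^2+\kappa^3).$$

Suppose instead that $|w_k^\top\delta|>\eta\kappa$ for some $k$. By Lemma 1(a), the matrix $A=\mathbb E\{F'(Z)XX^\top\}$ has smallest eigenvalue at least $c$. Let $B'\varphi_k(x)$ be $x^\top A^{-1}w_k$ clipped to $[-B',B']$. For a large constant $B'$, we have $\|\mathbb E\{F'(Z)B'\varphi_kX\}-w_k\|\le\eta/2$. A first-order expansion gives
$$|\mathbb E\{\varphi_k(F_{\beta'}-F_\beta)\}|\ge\eta\kappa/(2B')-C\kappa^2.$$
In both cases the bound is at least $c\kappa^2$, provided that $\varepsilon$ is small and $\kappa$ is at most a small constant $\kappa_0$.

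*Step 3: large jumps.* This step is needed only when $U$ is not sub-Gaussian. Let
$$\mathcal S=\{b:\|b\|\le R,\ \|b-v\|\ge\kappa_0/2\},\qquad D_b=F_b-F_v.$$
We claim that there is a constant $N_1$ for which $\mathcal S$ never contains $N_1$ points with $|\mathbb ED_{b_i}D_{b_j}|\le1/N_1$ for all $i\ne j$.

Suppose not, and fix an integer $k$. Take a very large family of this kind, and colour each pair by $\lfloor k\,b_i^\top b_j\rfloor$. By Ramsey's theorem, there are a design, a vector $v$ and points $b_1,\dots,b_k\in\mathcal S$ such that all pairs have the same colour and satisfy $|\mathbb ED_{b_i}D_{b_j}|\le1/k$. In particular,
$$\mathbb E\Big(k^{-1}\sum_iF_{b_i}-F_v\Big)^2\le2/k.\tag{A4}$$

Let $\bar b$ be the average of the $b_i$, and let $u_i=b_i-\bar b$. The common colour gives $|u_i^\top u_j|\le C/k$ for $i\ne j$. Hence $\|\sum_ia_iu_i\|^2\le C\sum_ia_i^2$ for all real $a_i$. Define
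$$\hat G_k(t)=k^{-1}\sum_iF(t+X^\top u_i),\qquad G_k(t)=\mathbb E\hat G_k(t)=\mathbb EF(t+V_k),$$
where $V_k$ has the equal mixture of the laws of the $X^\top u_i$. The gradient of $\hat G_k(t)$ in $X$ has squared norm at most $C/k$. The Poincaré inequality therefore gives $\operatorname{Var}\hat G_k(t)\le C/k$ for each $t$.

Both $\hat G_k$ and $G_k$ are continuous distribution functions. Comparing them on a finite grid of quantiles of $G_k$ shows that $\sup_t|\hat G_k(t)-G_k(t)|\to0$ in probability as $k\to\infty$. Taking $t=X^\top\bar b$ and using (A4), we obtain $G_k(X^\top\bar b)-F(Z)\to0$ in probability.

Pass to a subsequence along which $V_k\Rightarrow V$ and $(Z,X^\top\bar b)\Rightarrow(Z_0,Z_1)$. The variable $V$ is centred and sub-Gaussian. The functions $G_k$ converge uniformly to $G(t)=\mathbb EF(t+V)$, which is analytic and strictly increasing. Thus $Z_1=G^{-1}(F(Z_0))$. By (★) and analyticity, there is $a>0$ such that $Z_1=aZ_0$ and $G(az)=F(z)$ for all $z$. Equivalently, with $V$ independent of $U$,
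$$(U-V)/a\ \text{ has the law of }\ U.$$

If $\operatorname{Var}V>0$, comparing variances gives $a>1$. By iteration, $U$ then has the law of $-\sum_{i\ge1}a^{-i}V^{(i)}$, with independent copies $V^{(i)}$ of $V$. This sum is sub-Gaussian, which is excluded. So $V=0$ and $a=1$. Consequently,
$$k^{-1}\sum_i\mathbb E\{X^\top(b_i-v)\}^2=\mathbb E\{X^\top(\bar b-v)\}^2+\mathbb EV_k^2\to0.$$
This contradicts $b_i\in\mathcal S$ and proves the claim.

The claim remains true when $N_1$ is increased. By Lemma 1(b), we may therefore assume that $\mathbb ED_b^2>1/N_1$ on $\mathcal S$. Take a maximal family $\{b_i\}\subset\mathcal S$ with $|\mathbb ED_{b_i}D_{b_j}|\le1/N_1$ for $i\ne j$. It has fewer than $N_1$ members, and every $b\in\mathcal S$ has $|\mathbb ED_{b_i}D_b|>1/N_1$ for some $i$. If $\kappa>\kappa_0$, then $\beta'\in\mathcal S$, so
$$\max_i|\mathbb E\{D_{b_i}(F_{\beta'}-F_\beta)\}|\ge1/N_1-C\varepsilon\ge c\kappa^2$$
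for small $\varepsilon$. Adding the $D_{b_i}$ to the weights of Step 2 proves the first assertion.

*Step 4: the empirical system.* Condition on the odd observations, which fixes each fit $v$. Apply Lemma 1(c) to $\varphi_k(x)\{F(x^\top v+t)-F(x^\top v)\}/\|F'\|_\infty$, at the $O(\ell)$ radii $T=2^i/n$, $i\ge0$, needed to reach $2R\sqrt p$. On the resulting events, the weights constructed above satisfy (6). There are at most $n$ fits, so the total failure probability is at most $Cn\ell e^{-4\ell}\le C/n$. ∎

**Lemma 6.** *Under (D3), property (5) holds for the function $g$ in (7).*

*Proof.* Let $|z|\le B$ and $t=\theta(z')-\theta(z)$. Subtract from $e^{ty}$ its linear interpolant at the roots of $q_z$. For $y\in\mathcal K$, the remainder is $q_z(y)t^2e^{t\tilde y}/2$ for some $\tilde y\in\mathcal K$. By orthogonality,
$$\mathbb E_{z'}\{\mathbf 1_{\mathcal K}q_z(Y)\}=\tfrac12t^2e^{\psi(\theta(z))-\psi(\theta(z'))}\,\mathbb E_z\{\mathbf 1_{\mathcal K}q_z(Y)^2e^{t\tilde Y}\}\ge0.$$
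By continuity, this lies between $c(z'-z)^2$ and $C(z'-z)^2$ when $|z'|\le B+1$. For other $z'$, the upper bound holds because the left side is bounded. Lemma 1(a) now gives
$$c\|b-v\|^2\le\mathbb E_bg\le C\|b-v\|^2\qquad(\|b\|\le R).$$
Hence $\mathbb E_{\beta'}g-\mathbb E_\beta g\ge\{c(1-\varepsilon)^2-C\varepsilon^2\}\kappa^2$. ∎

For a test function $g$, put $\mu_j(g)=\mathbb E_{\beta(j)}g$, with the fits held fixed. The one exception is a function $g=y\varphi(x)$ obtained from (6), for which we put $\mu_j(g)=\hat P(\varphi F_{\beta(j)})$.

**Lemma 7.** *Specify a test function $g$ by its blocks and its position in $\mathcal G$. Let $i_1,i_2,\dots$ be a fixed list of distinct even indices in segment $j$. Let $A_k$ be the average of $g(X_i,Y_i)$ over the first $k$ of them. Then*
$$\mathbb P\Big(\max_{k'\ge k}|A_{k'}-\mu_j(g)|>t\Big)\le2e^{-kt^2/2}.$$

*Proof.* Condition on the odd observations, and also on $\hat P$ if $g$ comes from (6). The summands are then exchangeable, so $(A_k)$ is a reverse martingale. By Doob's inequality, it suffices to show that $\mathbb Ee^{\lambda k(A_k-\mu_j(g))}\le e^{k\lambda^2/2}$ for all real $\lambda$. For independent summands this is Hoeffding's lemma.

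In the remaining case, the covariates are sampled without replacement from $\hat P$. Put $\chi(x)=\mathbb E(e^{\lambda g}\mid X=x)$. Then $\mathbb Ee^{\lambda kA_k}=\mathbb E\exp\{\sum_{r\le k}\log\chi(X_{i_r})\}$. A convex function of a sample sum has no larger mean without replacement than with replacement (Hoeffding, 1963, Theorem 4). The last expectation is therefore at most $(\hat P\chi)^k$, and Hoeffding's lemma applies again. ∎

For the lower bounds, let $X$ have independent coordinates. All are standard normal, except that the first, $X^{(1)}$, may instead be a random sign. Let $e_1$ be the first basis vector, and let $P_\beta$ be the law of one observation. Let $Q_{a,b}$ be the law with the same design and with conditional density $\mathbb E_\xi f_{aX^{(1)}+b\xi}(y)$.

Put $s'=s-1$ and $q=\lfloor(p-1)/s'\rfloor$, so that $q\ge p^{2/3}/2$. Take $s'$ disjoint groups of $q$ coordinates from $\{2,\dots,p\}$. Let $u$ be the random unit vector with one entry $1/\sqrt{s'}$ in each group, placed uniformly and independently.

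We use the following truncated second moment bound. Suppose laws $P^\iota$, indexed by a random $\iota$, have densities $L_\iota$ with respect to $Q$, and $\mathrm{KL}(P^\iota\|Q)\le D$. For $T>1$, put $\tilde L_\iota=L_\iota\mathbf 1\{L_\iota\le T\}$ and $\pi=(D+1)/\log T$. Under $P^\iota$, the negative part of $\log L_\iota$ has mean at most one, so $P^\iota(L_\iota>T)\le\pi$. The Cauchy–Schwarz inequality then gives
$$2\,\mathrm{TV}(\mathbb E_\iota P^\iota,Q)\le\pi+\big\{\mathbb E_Q(\mathbb E_\iota\tilde L_\iota)^2-1+2\pi\big\}^{1/2}.\tag{A5}$$

**Lemma 8** (a short segment looks like a random effect). *Suppose Assumption A holds, $2\le s\le p^{1/3}$, $|a|\le2$ and $|b|\le1$. For each $\eta>0$ there are $c,p_*>0$ such that, if $p\ge p_*$ and $kb^2\le cs\log p$,*
$$\mathrm{TV}\big(\mathbb E_uP_{ae_1+bu}^{\otimes k},\ Q_{a,b}^{\otimes k}\big)\le\eta.$$

*Proof.* Put $Z=aX^{(1)}$. For fixed $(Z,y)$, let $w(t)=f_{Z+bt}(y)$ and $\bar w=\mathbb E_\xi w(\xi)$. By Assumption A, $w$ and $w'$ grow at most exponentially. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E_\xi\{w\log(w/\bar w)\}\le\frac12\mathbb E_\xi(w'^2/w)$. Integrating over $y$ and $Z$ gives
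$$\mathrm{KL}(P_{ae_1+bu}\|Q_{a,b})\le\tfrac12b^2\,\mathbb E\mathcal I(Z+b\xi)\le Cb^2.$$

Let $h_i$ be the orthonormal Hermite polynomials, and let $\hat w_i=\mathbb E_\xi(wh_i)$. For $i\ge1$, integration by parts gives $\hat w_i=i^{-1/2}\mathbb E_\xi(w'h_{i-1})$. Hence $\hat w_i^2\le\bar w\,\mathbb E_\xi(h_{i-1}^2w'^2/w)$. Gaussian hypercontractivity gives $(\mathbb Eh_i^4)^{1/2}\le3^i$, so
$$\lambda_i:=\mathbb E\int\frac{\hat w_i^2}{\bar w}\,d\nu\le b^2\,\mathbb E\{h_{i-1}(\xi)^2\mathcal I(Z+b\xi)\}\le Cb^23^{i-1}.$$

Let $u'$ be an independent copy of $u$, and let $r=u^\top u'$. Then $s'r$ is binomial with parameters $s'$ and $1/q$. Under $Q_{a,b}$, the variables $X^\top u$ and $X^\top u'$ are standard normal with correlation $r$, and they are independent of $(Z,Y)$. By Mehler's formula, the $k$-sample likelihood ratios satisfy
$$\mathbb E_QL_uL_{u'}=\Big(1+\sum_{i\ge1}r^i\lambda_i\Big)^k\le e^{Ckb^2r}\qquad\text{if }r\le1/6.$$

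Take $T=q^{s'/12}$. For $r>1/6$, we use $\mathbb E_Q\tilde L_u\tilde L_{u'}\le T$ and $\mathbb P(r>1/6)\le2^{s'}q^{-s'/6}$. The binomial moment generating function then gives
$$\mathbb E_Q(\mathbb E_u\tilde L_u)^2\le\exp(s'p^{2Cc}/q)+(2q^{-1/12})^{s'}.$$
Since $s'/q\le2p^{-1/3}$, the right side tends to one as $p\to\infty$, uniformly in $s$, provided $2Cc<1/3$. Finally, $\pi=(Ckb^2+1)/\log T\le C(c+1/\log p)$. The result follows from (A5). ∎

**Lemma 9.** *Under Assumption A, $\mathrm{KL}(Q_{1,b}\|P_{e_1})\le Cb^4$ for $|b|\le1$.*

*Proof.* Fix $(z,y)$. Put $l(z)=\log f_z(y)$ and $\bar f=\mathbb E_\xi f_{z+b\xi}(y)$. Concavity gives $\log(\bar f/f_z)\le b^2l'(z)^2/2$. Jensen's inequality and Taylor's theorem give $\log(\bar f/f_z)\ge-Cb^2e^{C|z|}(1+|y|)$. Thus $|\log(\bar f/f_z)|\le Cb^2e^{C|z|}(1+y^2)$. The conditional divergence is at most its symmetrized version, and
$$\int(\bar f-f_z)\log\frac{\bar f}{f_z}\,d\nu\le\int(\bar f+f_z)\log^2\frac{\bar f}{f_z}\,d\nu\le Cb^4e^{C|z|}.$$
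Now average over $z=X^{(1)}$. ∎

### Proof of Theorem 1

*No false windows.* Let $\mathcal E_1$ be the event that $|\bar g(J^\pm)-\mu_j(g)|\le\zeta_{|J|}/2$ whenever $g$ is tested at $J$ and the block $J^\pm$ lies in segment $j$. At scale $h$ there are at most $C(n/h)\{1+\log_2(n/h)\}\le C(n/h)^2$ such comparisons. By Lemma 7,
$$\mathbb P(\mathcal E_1^c)\le\sum_hC(n/h)^2\{\alpha h/(en)\}^{C_\zeta^2/16}\le\alpha$$
for large $C_\zeta$, where the sum is over dyadic $h\le n$. On $\mathcal E_1$, no window inside a single segment is flagged. This proves part 1.

*Size of the signal.* Let $\mathcal E_2$ be the event that the bounds of Lemma 2 hold for every block inside a segment and that, under (D2), system (6) is solvable for every fit. Then $\mathbb P(\mathcal E_2^c)\le C/n$. Set $\mathcal E=\mathcal E_1\cap\mathcal E_2$. On $\mathcal E_2$, for large $C_*$, there is a test function with
$$|\mu_{j+1}(g)-\mu_j(g)|\ge c_1d_j\tag{A6}$$
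in each of the following situations. The constant $c_1$ does not depend on $C_*$.

(i) The change is two-sided, and $I,I'$ are blocks of length at least $m_j/16$ in segments $j$ and $j+1$. By Lemmas 2 and 3, the contrast function of their fits satisfies (A6).

(ii) The change is one-sided, and $I$ is a block of length at least $M_j/16$ in the longer segment. Let $\beta$ be the coefficient of that segment, and $\beta'$ the coefficient of the other. By Lemma 2 and (9), $(\hat\beta_I,\beta,\beta')$ is compatible. Under (D1) or (D3), Lemma 4 or Lemma 6 gives (A6) for some $g\in\mathcal D(\hat\beta_I)$. Under (D2), Lemma 2 and $\|\beta'-\beta\|_1\le\sqrt{2s}\,\kappa_j$ bound the subtracted term in (6) by
$$C\big(\kappa_j\sqrt{s\ell/M_j}+s\ell/M_j\big)\le c_0\kappa_j^2/2,$$
which gives (A6) again.

*Isolation.* Since $L_\alpha(m_j)\le3\ell$, in both cases $m_jd_j^2\ge C_*L_\alpha(m_j)/3$. As $d_j$ is bounded, we may assume $m_j\ge64$. Let $h$ be the smallest block length with $2\zeta_h<c_1d_j$. For large $C_*$, the largest block length not exceeding $m_j/8$ has this property. Hence $h\le m_j/8$, and by minimality $h\le C\log(n)/d_j^2$.

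Let $J$ be the block of length $h$ that includes the index $\tau_j$. Then $J^-$ lies in segment $j$ and $J^+$ lies in segment $j+1$. Choose the block $I\supset J$ with length in $(m_j/4,m_j/2]$ in the two-sided case, and in $(M_j/4,M_j/2]$ in the one-sided case. In the first case, $I^-$ and $I^+$ satisfy (i). In the second, one of them satisfies (ii).

So some $g$ tested at $J$ obeys (A6). On $\mathcal E$,
$$|\bar g(J^+)-\bar g(J^-)|\ge c_1d_j-\zeta_h>\zeta_h,$$
and the window of $J$ is flagged. Either it is kept, or it meets a kept window that is no longer. In both cases, a kept window of length at most $3h$ lies within distance $5h<m_j$ of $\tau_j$. This window contains a change point, which can only be $\tau_j$. ∎

### Proof of Theorem 2

Work on $\mathcal E$. The windows are disjoint, each contains a change point, and each change point is isolated. Hence $\hat K=K$ and $W_j$ isolates $\tau_j$.

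Let $n_j=\tau_j-\tau_{j-1}$. The $j$th gap lies in segment $j$ and has length at least $n_j/4$, so $|B_j|>n_j/16$. Fewer than 32 blocks in segment $j$ are this long. Thus $B_j$, $B_{j+1}$ and the functions in $\mathcal G(B_j,B_{j+1})$ come from a list of bounded size whose indices are not random. By (i) and (ii), some function in $\mathcal G(B_j,B_{j+1})$ satisfies (A6).

Put $\Delta=c_1d_j$ and fix $k\ge1$. For each function in the list, consider its average over each candidate block. Consider also its average over the $k'$ even indices nearest to the change on either side, within the segment, for all $k'\ge k$. By Lemma 7, all these averages are within $\Delta/16$ of the corresponding $\mu_j(g)$ or $\mu_{j+1}(g)$, except with probability
$$Ce^{-cm_jd_j^2}+Ce^{-ckd_j^2}.\tag{A7}$$

When they are, the selected $g$ has empirical difference at least $7\Delta/8$, so $\mu_j(g)-\mu_{j+1}(g)\ge3\Delta/4$. The centring constant in $S_j$ is then at least $5\Delta/16$ below $\mu_j(g)$, and at least $5\Delta/16$ above $\mu_{j+1}(g)$. Therefore $S_j(t)<S_j(\tau_j)$ whenever the two sums differ by at least $k$ terms. This gives $|\hat\tau_j-\tau_j|\le2k$.

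Take $k=\lfloor x/(2d_j^2)\rfloor$. If $k=0$, then $x$ is bounded and the claim is trivial. If $x\ge m_jd_j^2$, the event in the theorem is empty, because $|W_j|<m_j$. In all other cases, (A7) is at most $Ce^{-cx}$. ∎

### Proof of Theorem 3

For small $c_*$, all sequences below belong to $\mathcal B$. We apply Lemma 8 with $\eta/3$ in place of $\eta$. The hypothesis of part 1 implies $m\kappa^2\le c_*s\log p$, together with one of the following two cases.

*Case 1: $M\kappa^2\le2c_*s\log p$.* Under the null, use $e_1+\kappa u$ on $(0,M+m]$. Under the alternative, use $e_1+\kappa u$ on $(0,M]$ and $e_1-\kappa u'$ on $(M,M+m]$, where $u'$ is an independent copy of $u$. In both, use $e_1$ afterwards. Since $u$ and $u'$ have nonnegative entries, the jump at $M$ lies in $[\sqrt2\kappa,2\kappa]$.

We have $Q_{1,-\kappa}=Q_{1,\kappa}$. Three applications of Lemma 8 therefore show that the two mixtures are within $\eta$ in total variation. An interval that isolates $M$ under the alternative lies inside $(0,M+m]$. Under the null, a valid rule reports such an interval with probability at most $\alpha$. The isolation probability, averaged over $(u,u')$, is thus at most $\alpha+\eta$.

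*Case 2: $m\kappa^4\le4c_*^2\log(en/m)$.* Under the null, use $e_1$ throughout. Put $N'=\lfloor(n-M)/m\rfloor\ge n/(4m)$. Under the alternative, draw $\iota$ uniformly from $\{1,\dots,N'\}$ and switch to $e_1+\kappa u$ on $(M+(\iota-1)m,\ M+\iota m]$. The left end of this interval is a change point of the required kind.

By Lemma 8, we may replace the law on this interval by $Q_{1,\kappa}^{\otimes m}$, at a cost of $\eta/3$. By Lemma 9, each resulting law has divergence from the null at most $D=Cc_*^2\log(4eN')$. The likelihood ratios for different $\iota$ are independent under the null. With $T=\sqrt{N'}$, this gives $\mathbb E(\mathbb E_\iota\tilde L_\iota)^2\le1+1/\sqrt{N'}$.

By (A5), the total variation distance is at most $\eta/3$ when $c_*$ is small and $N'$ exceeds a constant depending on $\eta$. For smaller $N'$, the same bound follows from Pinsker's inequality, after decreasing $c_*$. Under the null, a valid rule reports nothing with probability at least $1-\alpha$. This proves part 1.

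*Parts 2 and 3.* If $F(z)=\Phi(z/\sigma)$, take $a=(1+\kappa^2/\sigma^2)^{1/2}$. Then $\mathbb EF(az+\kappa\xi)=F(z)$ for every $z$. For the logit link, the implicit function theorem gives $a=1+O(\kappa^2)$ such that this identity holds at $z=1$. By symmetry it also holds at $z=-1$, and these are the only values of a random sign.

In both settings, therefore, $Q_{a,\kappa}=P_{e_1}$ exactly. Use $e_1$ on the first $n-m$ observations and $ae_1+\kappa u$ on the last $m$. For small $c_*$, the jump lies in $[\kappa,2\kappa]$. By Lemma 8, this mixture is within $\eta$ of the model without a change, and the conclusion follows as in Case 2. ∎

### Proof of Theorem 4

Fix an integer $1\le t\le m$. Consider two hypotheses under which the last $m$, respectively the last $m+t$, observations have coefficient $ae_1+\kappa u$, and all others have coefficient $e_1$. Suppose the two mixtures over $u$ are within $1/3$ in total variation. Then every estimator errs by at least $t/2$ with probability at least $1/3$ under one of them, and hence for some value of $u$.

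First take $a=1$. The squared Hellinger distance between $P_{e_1}$ and $P_{e_1+\kappa u}$ is at most
$$\tfrac14\,\mathbb E\Big\{(\kappa X^\top u)^2\int_0^1\mathcal I(X^{(1)}+r\kappa X^\top u)\,dr\Big\}\le C\kappa^2.$$
So $t=\min\{m,\lfloor c\kappa^{-2}\rfloor\}$ is admissible for small $c$.

Now suppose that $m\kappa^2\le c_*s\log p$. By Lemma 8, we may replace the final segment under each hypothesis by independent draws from $Q_{a,\kappa}$, at a total cost of $1/6$. For $a=1$, Lemma 9 and Pinsker's inequality bound the remaining distance by $C\sqrt{t\kappa^4}$. So $t=\min\{m,\lfloor c\kappa^{-4}\rfloor\}$ is admissible. For the probit link, take $a$ as in the proof of Theorem 3. The remaining distance is then zero, and $t=m$ is admissible. In each case, $t\ge1$ once $c_*$ is small enough. ∎
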